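# Nonparametric GENIUS: Dose–Response Surfaces from One Invalid Binary Instrument with a Non-Monotone Random Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization (MR) uses genetic variants as instrumental variables (IVs). The GENIUS approach lets a variant affect the outcome directly, provided it changes the variance of the exposure, but for a continuous exposure it requires a linear causal effect. We show that linearity can be dropped. Let confounding and the direct effect be additive. Let one binary IV shift $d$ continuous exposures by a random vector that has an unknown density and is independent of the baseline exposures and the confounders. If the baseline exposures have normal-type tails, then recovering the dose–response surface and the direct effect is a well-posed problem if and only if *monotonicity fails*: the IV must move every linear combination of the exposures up in some subjects and down in others. For one exposure and a log-concave random effect, identification itself is equivalent to this condition. Under smoothness and moment conditions, a least squares estimator then attains $n^{-s/(2s+d)}$, the minimax rate of unconfounded regression, if the random effect is normal or a spectral condition holds. With neither restriction, no polynomial rate holds uniformly, even for one exposure. Identification extends to multiplicative outcome models under an observable tail condition.

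*Key words:* dose–response, exclusion restriction, heteroscedasticity, instrumental variable, minimax rate, monotonicity.

## 1. Introduction

Mendelian randomization seeks the effect of an exposure on an outcome by using genetic variation to get around unmeasured confounding. Its classical justification asks three things of a variant:

**(a)** it shifts the exposure;

**(b)** it is unrelated to the confounders;

**(c)** it reaches the outcome only through the exposure.

Pleiotropy makes (c) doubtful. At the same time, many scientific questions concern the shape of an effect, such as a threshold, an optimal dose, or an interaction between exposures. Three lines of work bear on whether shape can be learned when (c) fails.

The first allows invalid IVs and targets a few parameters. Kang et al. (2016) and Guo et al. (2018) assume that a majority or plurality of the IVs are valid, and Li and Guo (2020) carry the majority rule to nonlinear index models. Rigobon (2003), Klein and Vella (2010) and Lewbel (2012) use heteroscedasticity and need no valid IV. Tchetgen Tchetgen, Sun and Walter (2021), hereafter TSW, developed that idea into MR GENIUS, and Ye et al. (2024) extended it to many weak IVs. Kivva et al. (2025) and Tian and Zhi (2026) learn a linear coefficient from other changes in the exposure distribution. Liu et al. (2026) and Chen and Cui (2026) obtain nonparametric results for binary exposures. For continuous exposures, Kolesár and Plagborg-Møller (2025) show that heteroscedasticity-based estimands can have the wrong sign under nonlinearity, and that a fully nonseparable version of the strategy leaves very wide identified sets. This raises the question of whether GENIUS owes its identifying power to linearity.

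The second line identifies a whole function from a *valid* discrete IV. Torgovitsky (2015) and D'Haultfœuille and Février (2015) assume that the IV preserves exposure ranks, and iterate the quantile map between IV groups toward a fixed point. Gunsilius (2026) gives a multivariate version, and Sunada (2026) studies estimation. Dunker et al. (2014) and Loh (2019) use full independence of the IV and the outcome error, which leads to a nonlinear inverse problem. That problem, like the conditional mean problem of Newey and Powell (2003), is in general ill-posed.

The third line is the closest to this paper. D'Haultfœuille, Hoderlein and Sasaki (2024) relax (c) in the rank-preserving model for a scalar exposure, by using subjects whose exposure the IV leaves unchanged. Their outcome model can be more general than ours. Their argument needs a control function, however, and one generally does not exist when the IV has a random coefficient (Kasy, 2011). A random coefficient is exactly the mechanism that TSW (Section 3.1) propose as the source of heteroscedasticity.

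We take that mechanism, keep confounding and pleiotropy additive, and replace the linear effect by an arbitrary continuous function of $d$ exposures. The GENIUS moment condition turns out to be one moment of the Poisson equation of an identified Markov chain. Using the whole equation gives three results.

1. If carriers of the variant are over-represented at all extreme exposures, then the function and the direct effect are identified exactly when the random effect is non-lattice (Theorem 3.2).
2. For normal-type baseline exposures and a random effect with a density, the problem is well posed exactly when the IV is non-monotone (Theorem 3.4). For one exposure and a log-concave effect, a monotone IV destroys identification (Theorem 3.5). The defiers ruled out by Imbens and Angrist (1994) here take the place of the exclusion restriction.
3. In the well-posed case, under smoothness and moment conditions and one of two restrictions that control estimation of the first stage, the function can be estimated at the rate available in a randomized experiment (Theorem 3.6).

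None of these results needs a valid IV, a completeness assumption, or more than one binary variant, whatever the value of $d$.

Section 2 sets out the model. Section 3 treats identification and estimation, Section 4 covers other designs and outcome models, and Section 5 discusses limitations. The appendices contain the proofs.

## 2. Notation and definitions

We observe $n$ independent copies of $(A,G,Y)$, with exposures $A\in\mathbb R^d$, a candidate IV $G\in\{0,1\}$ taking both values with positive probability, and a real outcome $Y$. Let $B$ be the exposure a subject would have with $G=0$, and let $X$ be the effect of $G$ on that subject's exposure. Neither is observed when $G=1$.

**Assumption 1.** Random effect: $A=B+GX$, where $G$, $B$ and $X$ are independent.

Write $p_g$ for the density of $A$ given $G=g$. A function is *admissible* if it is continuous and integrable against both $p_0$ and $p_1$.

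**Assumption 2.** Additivity: for an admissible $f$, a constant $\gamma$, and a function $b$ with $E|b(B)|<\infty$,
$$E(Y\mid G,B,X)=f(A)+\gamma G+b(B).\tag{2.1}$$

**Assumption 3.** Regularity: $p_0$ is bounded, continuous and positive, and its characteristic function is nonzero on a dense set.

To see the causal content, let $U$ be an unmeasured confounder of any dimension, with $G$, $X$ and $(B,U)$ independent. Suppose the mean outcome under $(a,g)$, given these variables, is $f(a)+\gamma g+\beta_u(U)$. Then (2.1) holds with $b(B)=E\{\beta_u(U)\mid B\}$. Thus $f(a)-f(a')$ is an average causal effect, and $\gamma\ne0$ violates the exclusion restriction. We regard $f$ as defined up to an additive constant, which can be fixed by $Eb(B)=0$.

Assumption 1 is the random coefficient example of TSW. It also covers the familiar model $A=\alpha(G)+\alpha_u(U)+\sigma(G)\varepsilon$ with independent standard normal $\varepsilon$ and $\sigma(1)>\sigma(0)$. There one splits the carriers' error into two independent normal parts, so that $X$ is normal with variance $\sigma(1)^2-\sigma(0)^2$.

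For $d=1$ the GENIUS estimand is
$$\mu=\frac{\operatorname{cov}(A,Y\mid G=1)-\operatorname{cov}(A,Y\mid G=0)}{\operatorname{var}(A\mid G=1)-\operatorname{var}(A\mid G=0)}.$$
It equals the slope of a linear $f$, but it can mislead otherwise. If $B\sim N(0,1)$, $X\sim N(-2,1)$ and $f(a)=e^a$, then $\mu=2/e-\sqrt e<0$, even with no confounding and no pleiotropy.

Put $m_g(a)=E(Y\mid A=a,G=g)$, $q_g=m_gp_g$ and $\rho=p_0/p_1$. Let $\varphi_0,\varphi_1,\varphi_X$ be the characteristic functions of $p_0$, $p_1$ and $X$. Define
$$Ku(a)=E\,u(a-X),\qquad Ph(a)=\frac{K(p_0h)(a)}{p_1(a)}=E\{h(B)\mid B+X=a\}.$$
The density $p_1=Kp_0$ is bounded, continuous and positive. The Markov kernel $P$ moves from a carrier's exposure to a random draw of that carrier's baseline exposure. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm, and measure error in $f$ by
$$\|h\|_*=\inf_{\lambda\in\mathbb R}\|p_1(h-\lambda)\|.$$
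This controls the $L^2$ error of the contrasts $h(a)-h(a')$ on every compact set.

A *structure* is a law of $(G,B,X,Y)$ satisfying Assumptions 1–3, together with its parameters $(f,\gamma,b)$. Its *first stage* is the law of $(B,X)$. A first stage is *identifying* if any structure that has it agrees in $\gamma$, and in $f$ up to a constant, with every structure giving the same law of $(A,G,Y)$.

## 3. Identification and estimation without the exclusion restriction

**Lemma 3.1.** *Under Assumptions 1–3, the observed law determines the first stage, and hence $P$. Moreover,*
$$f-Pf+\gamma=m_1-Pm_0\quad\text{a.e.}\tag{3.1}$$
*Suppose $h$ is admissible and $h-Ph+c=0$ a.e. for a constant $c$. Then for any $(f,\gamma,b)$ there are two structures with this first stage and the same observed law, whose parameters are $(f,\gamma,b)$ and $(f+h,\gamma+c,b-h)$.*

The proof is in Appendix A.1. Equation (3.1) is the Poisson equation of $P$ (Meyn and Tweedie, 2009). For linear $f$ and $d=1$, integrating it against $\{a-E(A\mid G=1)\}p_1(a)$ gives the GENIUS estimand.

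In place of unequal variances, we use the observable condition
$$p_0(a)<p_1(a)\quad\text{for all }a\text{ outside some bounded set.}\tag{3.2}$$
Call $X$ *non-lattice* if there is no $t\ne0$ with $t^\top X\in\mathbb Z$ almost surely. Every $X$ with a density is non-lattice.

**Theorem 3.2.** *Under Assumptions 1–3 and (3.2), the first stage is identifying if and only if $X$ is non-lattice.*

The proof, in Appendix A.2, uses a maximum principle. Its second half adapts the classical argument of Choquet and Deny (1960) for random walks.

Estimation requires more than uniqueness. We call (3.1) *well posed* if there is a finite $C$ such that
$$\|h\|_*+|c|\le C\,\|p_1(h-Ph+c)\|\tag{3.3}$$
for all real $c$ and all measurable $h$ with $p_0h,\,p_1h\in L^2$.

**Lemma 3.3.** *Suppose Assumptions 1 and 3 hold, $X$ has a density, and $\limsup_{|a|\to\infty}\rho(a)<1$. Then (3.3) holds, and every element of $L^2$ equals $p_1(h-Ph+c)$ for some such $h$ and $c$.*

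The proof, in Appendix A.3, treats (3.1) as an equation of the second kind. See Carrasco, Florens and Renault (2007) for such equations in econometrics.

### 3.1 Non-monotone instruments

We now relate these conditions to the action of the IV on individuals. Call the IV *non-monotone* if
$$\Pr(e^\top X<0)>0\quad\text{for every }e\ne0.\tag{3.4}$$
For $d=1$, this says that $X$ takes both signs.

**Assumption 4.** Normal-type tails: $\Phi=-\log p_0$ is twice continuously differentiable with bounded Hessian, and $|\nabla\Phi(a)|\to\infty$ as $|a|\to\infty$.

This holds, for example, if $B$ is a bounded function of the confounders plus independent nondegenerate normal noise.

**Theorem 3.4.** *Suppose Assumptions 1–4 hold and $X$ has a density. In every dimension $d$, the following are equivalent:*

*(i) the IV is non-monotone;*

*(ii) the tail condition (3.2) holds;*

*(iii) equation (3.1) is well posed.*

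*When they hold, the first stage is identifying.*

For one exposure and a log-concave effect, the failure under monotonicity is stronger than ill-posedness.

**Theorem 3.5.** *Suppose Assumptions 1–4 hold, $d=1$, and $X$ has a log-concave density. Then the first stage is identifying if and only if $X$ takes both signs. If $X$ has one sign, then for every $(f,\gamma,b)$ and every $\gamma'\ne\gamma$, some structure with these parameters has the same observed law as a structure with direct effect $\gamma'$ and different causal contrasts.*

Both theorems are proved in Appendix A.4. The intuition is as follows. With a non-monotone IV, carriers with very high exposure tend to have $X>0$, and those with very low exposure tend to have $X<0$. The chain $P$ is pulled back from both tails and has a stationary density $\pi$. If carriers are reweighted so that $A$ has density $\pi$, then their $B$ also has density $\pi$. In that population the IV leaves the exposure *distribution* unchanged, so any change in mean outcome is a direct effect, whatever $f$ may be. With a monotone IV, the chain drifts in one direction and no such population exists. The density $\pi$ plays the role of the unaffected subjects in D'Haultfœuille, Hoderlein and Sasaki (2024), although here no subject need be unaffected.

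When $X\sim N(\alpha,\Sigma)$, this population is explicit. Put $\theta=\Sigma^{-1}\alpha$ and $\pi(a)\propto p_0(a)p_1(a)e^{-2\theta^\top a}$. Then $\pi(a)P(a,dz)$ is proportional to
$$p_0(a)p_0(z)\exp\{-\theta^\top(a+z)-(a-z)^\top\Sigma^{-1}(a-z)/2\}\,dz,$$
which is symmetric in $(a,z)$, so $\pi$ is stationary. Since $m_1-m_0=\gamma+Pb-b$,
$$\gamma=\int\{m_1(a)-m_0(a)\}\,\pi(a)\,da,\tag{3.5}$$
provided $\pi$ can be normalized and $b$ is integrable against it. Each contrast $m_1(a)-m_0(a)$ suffers from collider bias, but the biases cancel under $\pi$.

### 3.2 Estimation

Fix $s>0$, $\nu\ge1$ and $M\geq 2$, and let $\omega(a)=(1+|a|)^\nu$. Write $\|u\|_{s,a}$ for the Hölder norm of order $s$ of $u$ on the unit ball centred at $a$.

**Assumption 5.**

**(5a)** $\Pr(G=g)\ge1/M$ for both $g$, $\rho\le M$, and (3.3) holds with $C=M$.

**(5b)** $|f|\le M\omega$, $|\gamma|\le M$, $E\{\omega(A)^4+Y^2\}\le M$, and $\int\omega(a)^2\|u\|_{s,a}^2\,da\le M$ for each $u\in\{p_0,p_1,q_0,q_1\}$.

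Every non-monotone first stage in Theorem 3.4 satisfies (5a) for some $M$. Because $K$ must also be estimated, we impose one of two further assumptions.

**Assumption 6.** $X$ is normal, and the eigenvalues of its covariance matrix are at least $1/M$.

**Assumption 6\*.** The law of $X$ is unspecified, but $|\varphi_X(t)|\le M(1+|t|)^{-1/M}$ and $|\varphi_0(t)|\ge\exp\{-M(1+|t|)^M\}$. Further, with $\psi(t)=E\{b(B)e^{it^\top B}\}$ and a fixed $\tau\in(0,1)$,
$$\int\big(|\psi|^2+|\varphi_0|^2\big)\big(|\varphi_0|^{-2\tau}+|t|^\tau\big)\,dt\le M.\tag{3.6}$$

Assumption 6 lets the confounding term be as rough as $f$. Assumption 6\* instead asks that $p_0b$ be nearly as smooth as $p_0$. For instance, the integral in (3.6) is finite for every $\tau<1$ when $B$ is normal and $b$ is a polynomial.

The estimator has three steps.

1. In each IV group, compute the kernel density estimator $\hat p_g$, and its version $\hat q_g$ in which observation $i$ is weighted by $Y_i$. Use bandwidth $\ell=n^{-1/(2s+d)}$ and a bounded kernel on the unit ball whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish.

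2. Estimate $\varphi_X$ as follows, and let $\hat K$ be the Fourier multiplier with symbol $\hat\varphi_X$.
   - Under Assumption 6, use the normal law whose mean and covariance are the between-group differences of the sample means and covariances. Set any negative eigenvalue to zero.
   - Under Assumption 6\*, let $\hat\varphi_g$ be the empirical characteristic functions and put $\zeta_n=n^{-1/2}\log n$. If $|t|\le n$ and $|\hat\varphi_0(t)|\ge\zeta_n$, let $\hat\varphi_X(t)$ be the projection of $\hat\varphi_1(t)/\hat\varphi_0(t)$ onto the unit disc. Otherwise set it to zero. This thresholding follows Neumann (1997).

3. Over measurable $|h|\le M\omega$ and $|c|\le M$, let $(\hat f,\hat\gamma)$ minimize, to within $1/n$,
$$\big\|\hat q_1-(h+c)\hat p_1-\hat K(\hat q_0-h\hat p_0)\big\|.\tag{3.7}$$

Step 3 is a convex least squares problem and has no penalty term.

**Theorem 3.6.** *Let $\mathcal P$ be the class of structures satisfying Assumptions 5 and 6. Let $\mathcal P^*$ be the class satisfying Assumptions 5 and 6\*.*

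*(i) Uniformly over $\mathcal P$,*
$$\|\hat f-f\|_*+|\hat\gamma-\gamma|=O_p\big(n^{-s/(2s+d)}\big).$$
*Uniformly over $\mathcal P^*$, the error is $O_p(n^{-s/(2s+d)}+\zeta_n^\tau)$. This is the same rate when $\tau>2s/(2s+d)$.*

*(ii) For large $M$, no estimator of $f$ has error $o_p(n^{-s/(2s+d)})$ in $\|\cdot\|_*$ uniformly over either class.*

*(iii) Let $d=1$, let $M$ be large, and delete (3.6) from the definition of $\mathcal P^*$. There is $c>0$ such that every estimator $\tilde f$ satisfies*
$$\liminf_{n\to\infty}\ \sup\ \Pr\big\{\|\tilde f-f\|_*\ge c(\log n)^{-(s+1)/2}\big\}\ge\tfrac12,$$
*where the supremum is over the enlarged class.*

The proof is in Appendix B. Where the rates in (i) and (ii) match, unmeasured confounding and pleiotropy together cost only a constant factor relative to a randomized exposure. Part (iii) shows that some restriction of the kind in Assumption 6 or (3.6) is needed.

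## 4. Generalizations

### 4.1 Covariates, multiple IVs and exposure scale

The identification results apply within strata of measured covariates. If $G$ has several levels or is a vector of variants, it suffices that one pair of levels satisfies the conditions of Theorem 3.2. No exposure model is needed at the other levels. Since $f$ is unrestricted, Assumption 1 need only hold on some known scale. For example, taking logarithms accommodates a multiplicative random effect on a positive exposure.

### 4.2 Multiplicative causal effects

For a nonnegative outcome with finite mean, replace Assumption 2 by the following.

**Assumption 2†.** $E(Y\mid G,B,X)=\exp\{f(A)+\gamma G\}\,b(B)$, where $f$ is continuous, $b$ is continuous and positive, and $p_0b$ is bounded and integrable.

For binary $Y$, contrasts of $f$ are causal log risk ratios. With $u=p_0b$ we have $q_0=e^fu$ and $q_1=e^{f+\gamma}Ku$, so that
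$$(q_0/q_1)\,Ku=e^{-\gamma}u.\tag{4.1}$$
The direct effect now determines an eigenvalue, and the confounding determines its positive eigenfunction.

**Theorem 4.1.** *Suppose Assumptions 1, 2† and 3 hold, $X$ is non-lattice, and $q_0(a)/q_1(a)\to0$ as $|a|\to\infty$. Then $q_0$, $q_1$ and the law of $(A,G)$ determine $\gamma$, and determine $f$ up to a constant.*

The proof is in Appendix A.5. Positive eigenfunctions have been used for identification in asset pricing by Christensen (2015) and Escanciano et al. (2021).

### 4.3 Censored failure times

Let a failure time $T$ have conditional hazard $\beta_a(y,A)+\beta_g(y)G+\beta_u(y,U)$ at time $y$, given $(G,B,X,U)$, with $U$ as in Section 2. Then $Y=1\{T>y\}$ has a mean of the form in Assumption 2†, with $f(a)=-\int_0^y\beta_a(v,a)\,dv$. If censoring is independent and follow-up beyond $y$ has positive probability, then $q_0$ and $q_1$ are identified. At each such $y$ where the conditions of Theorem 4.1 hold, the cumulative causal hazard differences are identified, with no linearity in the exposure.

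## 5. Discussion

In the random effect model that motivates GENIUS, additivity in the confounders supports identification without linearity in the exposure. With normal-type tails and a random effect that has a density, failure of monotonicity is exactly what makes the problem well posed.

The results have limits. Independence of $X$ and $(B,U)$ is stronger than the covariance restrictions that suffice for a linear effect. By Lemma 3.3, equation (3.1) supplies no overidentifying restriction with which to test it. The constant in (3.3) can be large when heteroscedasticity is weak. For example, if $B\sim N(0,1)$ and $X\sim N(\alpha,v)$, then $\pi$ is centred at $-\alpha/v$, which may lie where there are few data. Outside the setting of Theorem 3.5, we have shown that monotonicity implies ill-posedness, but not that it implies non-identification. The estimator takes $s$, $\nu$ and $M$ as given, and we do not claim that its rate for $\gamma$ is optimal. Confidence bands and finite-sample performance are not studied here.

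## Appendix A. Proofs of the identification results

### A.1 Proof of Lemma 3.1

We have $\varphi_1=\varphi_0\varphi_X$. This determines $\varphi_X$ on a dense set, and hence everywhere by continuity. Conditioning (2.1) on $(A,G)$ gives $m_0=f+b$ and $m_1=f+\gamma+Pb$, and (3.1) follows. All terms are finite a.e., because for every $h$ integrable against $p_0$,
$$\int p_1\,Ph=\int p_0h.\tag{A.1}$$

For the second claim, put $\tilde b=b-h$ and draw $(G,B,X)$. If $G=0$, set $(B',X')=(B,X)$ and $Y=f(A)+b(A)$. If $G=1$, draw $B'$ from $P(A,\cdot)$, conditionally independently of $B$ given $A$. Then set $X'=A-B'$ and
$$Y=f(A)+\gamma+b(B)+\tilde b(B')-P\tilde b(A).$$
The triple $(G,B',X')$ has the same law as $(G,B,X)$ and produces the same $A$. Averaging over $B'$ gives (2.1). Averaging instead over $B$, and using $Ph=h+c$, gives
$$E(Y\mid G,B',X')=(f+h)(A)+(\gamma+c)G+\tilde b(B').$$
So the same observed variables arise from both structures. ∎

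### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Let $p_0$ be any bounded, continuous, positive density, and put $p_1=Kp_0$. Suppose (3.2) holds. Then (3.4) holds. If in addition $X$ is non-lattice, every admissible $h$ with $h\le Ph$ a.e. is constant.*

*Proof.* Let $D$ be a closed ball outside which $p_0<p_1$.

*Step 1: non-monotonicity.* Suppose $e^\top X\ge0$ almost surely for some $e\ne0$. Then $\Pr\{e^\top(B+X)<-R\}\le\Pr(e^\top B<-R)$ for all $R$. For large $R$, the half-space $\{e^\top a<-R\}$ misses $D$, which gives the opposite strict inequality. Hence (3.4) holds.

*Step 2: the support of $X$ generates $\mathbb R^d$.* Let $S$ be the closed additive semigroup generated by $0$ and the support of $X$. By (3.4), the convex cone generated by the support lies in no half-space, so it equals $\mathbb R^d$. Given a support point $x$, write $-x=\sum_i\lambda_ix_i$, a finite sum with $\lambda_i\ge0$ and support points $x_i$. Let $0<\epsilon<1$. By Dirichlet's approximation theorem, there are integers $N\ge1$ and $N_i\ge0$ with $|N_i-N\lambda_i|<\epsilon$ for all $i$. Then
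$$(N-1)x+\sum_iN_ix_i=-x+\sum_i(N_i-N\lambda_i)x_i$$
belongs to $S$. Letting $\epsilon\to0$ shows that $-x\in S$, so $S$ is a closed subgroup. Every proper closed subgroup of $\mathbb R^d$ is contained in $\{x:t^\top x\in\mathbb Z\}$ for some $t\ne0$. Since $X$ is non-lattice, $S=\mathbb R^d$.

*Step 3: $h$ attains its maximum.* Put $H=\max_Dh$ and $v=(h-H)_+$. Then $v\le Pv$ a.e., so (A.1) gives $\int v(p_1-p_0)\le0$. But $v$ vanishes on $D$, and $p_1>p_0$ off $D$. Since $v$ is continuous and nonnegative, $v\equiv0$.

*Step 4: the maximum spreads.* The function $u=H-h$ is nonnegative, and its zero set $Z$ is closed and nonempty. We have $p_1u\ge K(p_0u)$ a.e. The left side is continuous and the right side is lower semicontinuous by Fatou's lemma, so the inequality holds everywhere. If $a\in Z$, it follows that $u(a-x)=0$ for every support point $x$. Hence $Z-S\subset Z$, and Step 2 gives $Z=\mathbb R^d$. ∎

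To prove the theorem, let $X$ be non-lattice and take two structures with the same observed law. By Lemma 3.1, the differences $h$ and $c$ of their parameters $f$ and $\gamma$ satisfy $h-Ph+c=0$. Interchanging the structures if necessary, assume $c\ge0$. Then $h\le Ph$, so $h$ is constant by Lemma A.1, and therefore $c=0$.

Conversely, suppose $t^\top X\in\mathbb Z$ almost surely for some $t\ne0$. Then $h(a)=\cos(2\pi t^\top a)$ is admissible, is not constant, and satisfies $h=Ph$. By Lemma 3.1, the first stage is not identifying. ∎

### A.3 Proof of Lemma 3.3

Let $k$ be the density of $X$. The function $\rho$ is bounded, and $\rho\le\vartheta<1$ outside some ball $D$. Put $Qv=k*(\rho v)$ and
$$\Lambda(v,c)=v-Qv+cp_1,\qquad (v,c)\in L^2\times\mathbb R.$$
Thus $\Lambda(p_1h,c)=p_1(h-Ph+c)$.

Write $k=k_1+k_2$, where $k_1$ is continuous with compact support and $\vartheta+\|k_2\|_1\|\rho\|_\infty<1$. Then $Q=Q_1+Q_2$, where
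$$Q_1v=k_1*(\rho1_Dv),\qquad Q_2v=k*(\rho1_{D^c}v)+k_2*(\rho1_Dv).$$
The operator $Q_1$ is Hilbert–Schmidt, and it maps $L^2$ into the bounded functions of compact support. By Young's inequality, $Q_2$ has norm less than one on each of $L^1$, $L^2$ and $L^\infty$. So $I-Q$ is a compact perturbation of an invertible operator on $L^2$, and is Fredholm of index zero. Therefore $\Lambda$ is Fredholm of index one.

Suppose $\Lambda(v,c)=0$. Then $v=\sum_{j\ge0}Q_2^j(Q_1v-cp_1)$, so $v\in L^1\cap L^\infty$. The convolution of an $L^1$ function with a bounded function is continuous, so $v=k*(\rho v)-cp_1$ has a continuous version. Hence $h=v/p_1$ is admissible and $h-Ph+c=0$. Lemma A.1, applied to $h$ or $-h$, shows that $h$ is constant and $c=0$.

The kernel of $\Lambda$ is thus spanned by $(p_1,0)$. Since the index is one, $\Lambda$ is onto. By the open mapping theorem, $\|\Lambda(p_1h,c)\|$ is at least a positive constant times the distance from $(p_1h,c)$ to the kernel. That distance is $(\|h\|_*^2+c^2)^{1/2}$, which gives (3.3). ∎

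### A.4 Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Assume (i), and let $L$ bound the operator norm of the Hessian of $\Phi$. The map $e\mapsto E\{(e^\top X)_+\exp(-L|X|^2/2)\}$ is continuous and positive on the unit sphere, so it is at least some $c_0>0$. By Taylor's theorem and the inequality $\exp(y)\ge y_+$,
$$\frac{p_1(a)}{p_0(a)}\ge E\exp\{\nabla\Phi(a)^\top X-L|X|^2/2\}\ge c_0|\nabla\Phi(a)|\longrightarrow\infty.$$
This gives (ii), and Lemma 3.3 gives (iii). Lemma A.1 shows that (ii) implies (i).

Now assume (iii). Taking $c=1$ in (3.3) shows that $p_1$ has positive distance from the subspace
$$\{p_1(h-Ph):h\text{ continuous with compact support}\}.$$
So some $w\in L^2$ is orthogonal to this subspace and has $\int wp_1=1$. The finite signed measure $\xi(da)=w(a)p_1(a)\,da$ is nonzero and satisfies $\xi P=\xi$. Hence $|\xi|\le|\xi|P$, and since the two sides have equal mass, $|\xi|P=|\xi|$.

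If (i) fails, then $e^\top X>0$ almost surely for some $e$, because $X$ has a density. The bounded function $h(a)=\arctan(e^\top a)$ then satisfies $h>Ph$ everywhere. This contradicts $\int(h-Ph)\,d|\xi|=0$. So (iii) implies (i).

The last claim follows from Theorem 3.2. ∎

*Proof of Theorem 3.5.* Theorem 3.4 gives sufficiency. For the converse we may assume $X>0$, after a reflection. We construct an admissible $h$ with $h-Ph=1$. Such an $h$ is not constant, so Lemma 3.1 applied to $(\gamma-\gamma')h$ completes the proof. Below, $C$ denotes constants that depend only on the first stage.

By Assumption 4, $|\Phi'(z)|\le C(1+|z|)$. Also $\Phi'(z)\to\pm\infty$ as $z\to\pm\infty$, since $p_0$ is integrable. Hence $p_0(z)e^{\lambda|z|}$ is bounded and integrable for every $\lambda$.

Consider the Markov chain with kernel $P$, which moves only to the left. Let $\sigma_t$ be its first entrance time to $(-\infty,t]$. Choose $0<\delta<R$ with $\Pr(\delta\le X\le R)>0$. For $0\le x\le R$, the ratio $p_0(z-x)/p_0(z)$ lies between $e^{-C(1+|z|)}$ and $e^{C(1+|z|)}$. Comparing steps in $[\delta,R]$ with steps in $(0,\delta)$ shows that a step from $z$ has length at least $\delta$ with probability at least $e^{-C(1+|z|)}$.

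Started at $a>t$, the chain stays in $(t,a]$ until time $\sigma_t$, and it needs at most $\lceil(a-t)/\delta\rceil$ such steps to leave. Therefore
$$E_a\sigma_t\le e^{C(1+|a|+|t|)}.\tag{A.2}$$

Let $k$ be the density of $X$. Log-concavity gives
$$k(a'-z')\,k(a-z)\ge k(a'-z)\,k(a-z')\qquad(a<a',\ z<z').$$
So the laws $P(a,dz)\propto p_0(z)k(a-z)\,dz$ increase with $a$ in likelihood ratio order, and $P$ preserves nondecreasing functions.

For integers $N\ge1$, put $V_N(a)=E_a\sigma_{-N}$. This is the increasing limit of the iteration $V\mapsto1_{(-N,\infty)}(1+PV)$ started at zero. Hence $V_N$ is nondecreasing, and $V_N-PV_N=1$ on $(-N,\infty)$. Monotonicity and the strong Markov property give
$$0\le V_N(a)-V_N(t)\le E_a\sigma_t\qquad(t<a).$$
By (A.2), the nondecreasing functions $h_N=V_N-V_N(0)$ satisfy $|h_N(a)|\le e^{C(1+|a|)}$ for all $N$.

By Helly's theorem, a subsequence converges pointwise to a function $h$ obeying the same bound. Dominated convergence gives $h-Ph=1$ everywhere. Since $p_0h$ is bounded, $k*(p_0h)$ is continuous, and so is $h=1+Ph$. Finally, $h$ is integrable against $p_0$ by the exponential bound, and against $p_1$ by (A.1). ∎

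### A.5 Proof of Theorem 4.1

The law of $(A,G)$ determines $K$, as in Lemma 3.1. Let $(f,\gamma,u)$ and $(\tilde f,\tilde\gamma,\tilde u)$ give the same $q_0$ and $q_1$, labelled so that $\gamma\ge\tilde\gamma$. Put $h=\tilde u/u$. By (4.1),
$$\frac{K(uh)}{Ku}=e^{\gamma-\tilde\gamma}h\ge h.$$
The function $h$ is continuous. It is integrable against $u$, and against $Ku$ because $h\,Ku=e^{\tilde\gamma-\gamma}K\tilde u$. Moreover, $u/Ku=e^\gamma q_0/q_1\to0$.

Lemma A.1 therefore applies with $u/\int u$ in place of $p_0$, and shows that $h$ is a positive constant. It follows that $\gamma=\tilde\gamma$, and that $f-\tilde f=\log h$ is constant. ∎

## Appendix B. Rates of convergence

### B.1 Proof of Theorem 3.6(i)

All constants and stochastic orders are uniform over the class.

*Kernel estimators.* With probability tending to one, each group has at least $n/(2M)$ members. Condition on the group labels. The bias at $a$ in estimating $u\in\{p_g,q_g\}$ is at most $C\ell^s\|u\|_{s,a}$. The moment bounds give
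$$\int\omega^2\operatorname{var}(\hat p_g)+\int\operatorname{var}(\hat q_g)\le\frac{C}{n\ell^d}.$$
Hence
$$\epsilon_n:=\sum_{g=0}^1\big\{\|\hat q_g-q_g\|+2M\|\omega(\hat p_g-p_g)\|\big\}=O_p\big(n^{-s/(2s+d)}\big).$$

*A deterministic bound.* Put $r=p_0b=q_0-fp_0$, whose $L^2$ norm is bounded by (5b). Define
$$\delta_n=\sup_t|\hat\varphi_X(t)-\varphi_X(t)|,\qquad \Delta_n=\|(\hat K-K)r\|+\|(\hat K-K)p_0\|,$$
$$\Psi(h,c)=q_1-(h+c)p_1-\hat K(q_0-hp_0).$$
Since $|\hat\varphi_X|\le1$, the criterion (3.7) differs from $\|\Psi(h,c)\|$ by at most $\epsilon_n$ on the whole constraint set. By (3.1), $\Psi(f,\gamma)=(K-\hat K)r$. Therefore $\|\Psi(\hat f,\hat\gamma)\|\le\Delta_n+2\epsilon_n+1/n$. Putting $h=\hat f-f$ and $c=\hat\gamma-\gamma$ and subtracting, we get
$$\|p_1(h+c)-\hat K(p_0h)\|\le2\Delta_n+2\epsilon_n+1/n.\tag{B.1}$$

Let $\lambda$ attain the infimum defining $\|h\|_*$. Then $|\lambda|\le2M\|\omega p_1\|/\|p_1\|\le C$. Here $\|p_1\|$ is bounded below because, by (5b), a fixed ball has $p_1$-mass at least $1/2$. Writing $p_0h=\rho\,p_1(h-\lambda)+\lambda p_0$ gives
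$$\|(\hat K-K)(p_0h)\|\le M\delta_n\|h\|_*+C\Delta_n.\tag{B.2}$$
Combine (B.1) and (B.2) with (3.3). On the event $M^2\delta_n\le1/2$, we obtain
$$\|h\|_*+|c|\le C(\epsilon_n+\Delta_n+1/n).\tag{B.3}$$

*Under Assumption 6.* The estimated mean and covariance of $X$ have error $O_p(n^{-1/2})$. With probability tending to one, the estimated covariance has eigenvalues at least $1/(2M)$. The mean value theorem then gives
$$\delta_n\le O_p(n^{-1/2})\,\sup_t\,(|t|+|t|^2)e^{-|t|^2/(4M)}=O_p(n^{-1/2}).$$
Since $\Delta_n\le C\delta_n$, the claim follows from (B.3).

*Under Assumption 6\*.* Let $\eta_n=\max_g\sup_{|t|\le n}|\hat\varphi_g(t)-\varphi_g(t)|$. Apply Hoeffding's inequality on a grid of mesh $1/n$, which has $O(n^{2d})$ points. Since $\hat\varphi_g-\varphi_g$ has Lipschitz constant $O_p(1)$, this gives $\eta_n=O_p\{(\log n/n)^{1/2}\}=o_p(\zeta_n)$. Work on the event $\eta_n\le\zeta_n/2$.

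At a retained frequency, $|\varphi_0|\le2|\hat\varphi_0|$ and
$$|\hat\varphi_X-\varphi_X|\le\frac{|(\hat\varphi_1-\varphi_1)-\varphi_X(\hat\varphi_0-\varphi_0)|}{|\hat\varphi_0|}\le\min\Big\{\frac{2\eta_n}{\zeta_n},\frac{2\zeta_n}{|\varphi_0|}\Big\}.$$

At a discarded frequency, the error is $|\varphi_X(t)|$, and either $|t|>n$ or $|\varphi_0(t)|\le2\zeta_n$. By the lower bound on $|\varphi_0|$, all such $t$ lie outside a ball whose radius tends to infinity. The decay of $\varphi_X$ now gives $\delta_n=o_p(1)$.

In both cases,
$$|\hat\varphi_X(t)-\varphi_X(t)|^2\le\{2\zeta_n/|\varphi_0(t)|\}^{2\tau}+(|t|/n)^\tau.$$
The Fourier transforms of $r$ and $p_0$ are $\psi$ and $\varphi_0$. Plancherel's theorem and (3.6) give $\Delta_n\le C\zeta_n^\tau$, and (B.3) completes the proof. ∎

### B.2 Proof of Theorem 3.6(ii)

Let $B$ and $X$ be standard normal, $\Pr(G=1)=1/2$, and $\gamma=b=0$. Let $Y$ be $f(A)$ plus independent standard normal noise, where $f$ ranges over the functions in the unit Hölder ball of order $s$ that are supported in $[0,1]^d$. For large $M$, these structures lie in both classes.

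This is ordinary nonparametric regression with normal errors and a design density bounded above and below on the cube. In that problem no estimator has $L^2$ error $o_p(n^{-s/(2s+d)})$ uniformly (Stone, 1982). Since $f=0$ on $[2,3]^d$, subtracting from $\tilde f$ its average over that cube gives an estimator whose $L^2([0,1]^d)$ error is at most $C\|\tilde f-f\|_*$. So the same lower bound holds for $\|\cdot\|_*$. ∎

### B.3 Proof of Theorem 3.6(iii)

We use an oscillating perturbation, as in lower bounds for deconvolution (Fan, 1991). Put
$$T=(8\log n)^{1/2},\quad \epsilon=1/T,\quad \delta=T^{-s},\quad \eta=e^{-T^2/4}=n^{-2},\quad \kappa=\frac{\epsilon}{2-\epsilon},$$
and let $\chi(a)=\cos Ta$. Consider two structures, each with standard normal $B$, $\Pr(G=1)=1/2$, $\gamma=0$, and $Y\in\{-1,1\}$.

- In the first, $X$ has the standard normal density $k$, $f=0$ and $b=\delta\chi$.
- In the second, marked by primes, $X$ has density $k'\propto k(1+\epsilon\chi)$, $f'=-\delta\kappa\chi$ and $b'=\delta(1+\kappa)\chi$.

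For large $n$, the conditional means lie in $[-1,1]$, so both structures exist.

In the first structure, $B-X\sim N(0,2)$ is independent of $B+X$. Given $B+X=a$, therefore, $\chi(B)$ and $\chi(X)$ each have mean $\eta\cos(Ta/2)$, and their product has mean $\{\chi(a)+\eta^4\}/2$. It follows that
$$p_1'(a)=p_1(a)\,\frac{1+\epsilon\eta\cos(Ta/2)}{1+\epsilon\eta^2},\qquad P'\chi(a)=\frac{\eta\cos(Ta/2)+\epsilon\{\chi(a)+\eta^4\}/2}{1+\epsilon\eta\cos(Ta/2)}.$$
Uniformly in $a$, we thus have $p_1'/p_1=1+O(\eta)$, $P\chi=O(\eta)$ and $P'\chi=\epsilon\chi/2+O(\eta)$. Since $(1+\kappa)\epsilon/2=\kappa$, both $m_1$ and $m_1'$ are $O(\eta)$, while $m_0=m_0'$. The laws of the two samples are therefore within $O(n\eta)=o(1)$ in total variation.

Both structures belong to the enlarged class when $M$ and $n$ are large. The moment and characteristic function bounds follow directly from the formulas for $k$ and $k'$. Each function required to be smooth in (5b) is a normal density times a trigonometric polynomial with boundedly many terms, frequencies $O(T)$, and nonconstant coefficients $O(T^{-s})$. The first structure satisfies (5a) by Lemma 3.3. For the second, $\|k'-k\|_1\to0$ and $p_1'/p_1\to1$ uniformly. After $h$ is centred, the norm on the right of (3.3) changes by only $o(1)(\|h\|_*+|c|)$, so (5a) holds there too.

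Finally, $\|f'-f\|_*=\delta\kappa\|\chi\|_*$ is at least a constant times $T^{-s-1}$, and the losses of the two structures are asymptotically equal. For small $c$, no estimate is within $c(\log n)^{-(s+1)/2}$ of both $f$ and $f'$. The two error probabilities therefore sum to at least $1-o(1)$. ∎
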